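# Coordinate Geometry Stops the Clock: Infinite Birth Times for Adam and SignGD in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized optimizers are expected to help weak singular modes emerge in deep matrix factorization. Sabanayagam and Lucey (2026) make this precise through phase laws for balanced, aligned factors. Their laws for gradient descent (GD), Muon, Shampoo and K-FAC hold in every singular basis, whereas those for SignGD and Adam are derived in the coordinate basis. We show that no finite bound on birth time survives the removal of this restriction. At every depth $L\ge3$, we construct balanced, aligned $d\times d$ problems, with condition number arbitrarily close to one, on which the SignGD and Adam flows converge to a matrix of rank $\sqrt d$. The other four optimizers recover the target. Discrete full-batch Adam fails in the same way for all momentum parameters and all sufficiently small step sizes. At odd depth, the failure occurs from a small multiple of the identity, and a variant persists on an open set of positive definite targets and hidden bases. The cause is an explicit coupling through which strong modes reverse the sign of weak ones. Finally, among regular entrywise update rules, only GD learns every balanced, aligned problem.

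## 1 Introduction

Depth slows the growth of small singular modes under GD, and normalization is a natural remedy. Sabanayagam and Lucey (2026) measure its effect by the time a mode with a positive target takes to grow from a seed $s$ to a threshold $b$. For SignGD and for instantaneous Adam with stabilizer $\epsilon$, they obtain

$$
T^{\rm birth}_{\rm SignGD}=b^{1/L}-s^{1/L},\qquad
T^{\rm birth}_{\rm IAdam}=T^{\rm birth}_{\rm SignGD}+\epsilon\,T^{\rm birth}_{\rm GD}. \tag{1}
$$

They assume balance, alignment with the target, and updates that preserve both. To secure the last condition for these two optimizers, they take the singular vectors to be coordinate vectors. Their experiments suggest that the qualitative picture extends further, so one might expect a change of basis to cost at most a dimension-dependent factor in (1). This leads to our question:

> *From a balanced and aligned start, must a coordinate-wise optimizer eventually learn the modes that GD learns?*

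It can lose almost all of them. An entrywise nonlinearity lets the gradient of one mode move another. In suitable bases, the strong modes drive the weak modes through zero, against their own gradients, and depth prevents their return. **Our contributions** are:

**(1) Exact dynamics outside the coordinate basis.** We identify bases in which every odd entrywise rule preserves alignment and reduces to at most four coupled scalar equations.

**(2) Infinite birth times and rank collapse.** At every depth $L\ge3$, Adam and SignGD can lose $d-\sqrt d$ modes of a nearly perfectly conditioned target. At odd depth, the example satisfies all three assumptions above, and a variant for Adam holds on an open set of symmetric problems.

**(3) A characterization of GD.** Every nonlinear regular entrywise rule, including coordinate-wise clipping, fails on a balanced, aligned $4\times4$ problem.

## 2 Related Work

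**Coordinate-wise optimizers and the choice of basis.** Jacobs et al. (2026) show that sign descent eases saddle escape in diagonal networks. Adam's sensitivity to rotations is studied by DePavia et al. (2025) and Singh (2026). Singh proves that an entrywise rule equivariant under hidden rotations must be linear, and observes that Adam finds higher-rank solutions than GD in matrix sensing. We derive linearity from convergence alone, and in our examples Adam reaches the lower rank. The closest lower bound we know is due to Ma et al. (2026): in symmetric two-factor problems, SignGD can need a number of iterations proportional to the condition number. Our birth times are infinite at condition numbers near one. The nonconvergence examples of Reddi et al. (2018) use varying or stochastic losses, whereas our loss is fixed.

**Sign obstructions in deep linear networks.** Aligned mode analysis goes back to Saxe et al. (2014). Bartlett et al. (2018) show that GD from the identity learns positive definite targets and fails on symmetric targets with a negative eigenvalue; see also Arora et al. (2019). The idea that tied layers cannot repair a wrong sign comes from these works. In our examples every sign is initially correct, and the optimizer creates the obstruction. That entrywise maps can destroy positive semidefiniteness is classical (Schoenberg, 1942). Our large bases come from the sequences of Gold (1968).

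## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Frobenius norm and $J$ for the all-ones matrix. Scalar functions act entrywise. The letters $C$ and $\gamma$ denote positive constants that may change between occurrences, and $x\asymp y$ means $\gamma y\le x\le Cy$.

**Deep matrix factorization.** The parameters are $\Theta=(W_1,\dots,W_L)$, with $W_\ell\in\mathbb R^{d\times d}$. Put

$$
W=W_L\cdots W_1,\qquad G=W-M,\qquad \mathcal L=\tfrac12\|G\|^2 .
$$

The gradient $H=\nabla_\Theta\mathcal L$ has blocks $H_\ell=B_\ell^\top GA_\ell^\top$, where $A_\ell=W_{\ell-1}\cdots W_1$ and $B_\ell=W_L\cdots W_{\ell+1}$. The assumptions of Sabanayagam and Lucey (2026) are as follows.

- **A1 (balance).** Initially, $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$.
- **A2 (alignment).** For some orthogonal $Q_0,\dots,Q_L$, the matrix $Q_L^\top MQ_0$ is nonnegative diagonal and each $Q_\ell^\top W_\ell(0)Q_{\ell-1}$ is positive diagonal.
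- **A3 (compatibility).** In these bases, the updates are diagonal and agree across layers.

**Optimizer conventions.** An *entrywise rule* is a flow $\dot\Theta=-\phi(H)$. It is *regular* if $\phi$ is odd and locally Lipschitz, and $\phi(x)/x$ extends to a positive continuous function on $\mathbb R$. The loss is nonincreasing along such a flow.

*Instantaneous Adam* is the regular rule $\phi_\epsilon(x)=x/(|x|+\epsilon)$, with $\epsilon>0$.

A *SignGD trajectory* is a locally uniform limit of instantaneous Adam trajectories as $\epsilon\to0$. Such limits exist by Arzelà–Ascoli, and in the coordinate basis they give the flow behind (1). A convention is needed here because the sign differential inclusion can also have solutions that leave a critical point spontaneously.

*Adam* is the bias-corrected iteration of Kingma and Ba (2015). With $\beta_1,\beta_2\in[0,1)$ and $H^{(n)}=H(\Theta_n)$, it reads entrywise

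$$
\Theta_{n+1}=\Theta_n-\frac{\eta\,\hat m_n}{\sqrt{\hat v_n}+\epsilon},\qquad
\hat m_n=\frac{\sum_{i=0}^n\beta_1^iH^{(n-i)}}{\sum_{i=0}^n\beta_1^i},\qquad
\hat v_n=\frac{\sum_{i=0}^n\beta_2^i(H^{(n-i)})^2}{\sum_{i=0}^n\beta_2^i}.
$$

## 4 A Common Framework for Coupled Modes

Let $D$ be a diagonal projector of rank $r$, and write $\Lambda(x,y)=xD+y(I-D)$. The modes selected by $D$ are *strong* and the others are *weak*.

**Definition 1 (Two-level basis).** An orthogonal matrix $F$ is *two-level* if

$$
P:=FDF^\top=\frac{\tau I+S}{N},
$$

where $S\ne0$ has zero diagonal and entries in $\{0,\pm1\}$, and $1<\tau\le\rho+2$ with $\rho=N-\tau$. It is *flat* if it is also symmetric with entries $\pm d^{-1/2}$.

Since $I-P=(\rho I-S)/N$ is positive semidefinite, we have $\rho\ge1$.

**Lemma 1 (Existence).** There is a two-level basis with $(d,r)=(3,2)$. There are flat ones with $(d,r)=(4,3)$, and with $(d,r)=(4^m,2^m)$ for every odd $m\ge3$.

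**The instances.** Fix a two-level basis, targets $\mu>\nu>0$ and a scale $\alpha>0$. Write $L=k+j$, with $k\ge1$ and either $j=0$ or $j\ge2$. The instance $\mathcal I(k,j)$ is

$$
M=Q_L\Lambda(\mu,\nu)Q_0^\top,\qquad W_\ell(0)=\alpha Q_\ell Q_{\ell-1}^\top,
$$

with the following bases.

- If $j=0$, every $Q_\ell$ equals $F$.
- If $j\ge2$, we require $F$ to be flat. We set $Q_0=I$ and $Q_1=\dots=Q_{k+1}=F$, and let the remaining bases alternate $I,F,I,\dots$

Thus $k$ *identity layers* start at $\alpha I$, and $j$ *flat layers* start at $\alpha F$. Assumptions A1 and A2 hold, and every mode has the same seed $s=\alpha^L$.

**Proposition 1 (Exact dynamics of coupled modes).** For any real $\mu,\nu$, every regular rule and Adam preserve the form

$$
Q_\ell^\top W_\ell Q_{\ell-1}=
\begin{cases}\Lambda(a,c)&\text{in identity layers},\\ \Lambda(u,w)&\text{in flat layers}.\end{cases}
$$

Then $W=Q_L\Lambda(\sigma_1,\sigma_2)Q_0^\top$, with signed amplitudes $\sigma_1=a^ku^j$ and $\sigma_2=c^kw^j$. Define

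$$
\begin{aligned}
f&=(\mu-\sigma_1)a^{k-1}u^j,& g&=(\nu-\sigma_2)c^{k-1}w^j,\\
\tilde f&=(\mu-\sigma_1)a^ku^{j-1},& \tilde g&=(\nu-\sigma_2)c^kw^{j-1},\\
Y&=(f-g)/N,& X&=(\tau f+\rho g)/N=g+\tau Y=f-\rho Y.
\end{aligned}
$$

With $\psi(x)=\sqrt d\,\phi(x/\sqrt d)$, a regular rule obeys

$$
\dot a=\phi(X)+\rho\phi(Y),\qquad \dot c=\phi(X)-\tau\phi(Y),\qquad
\dot u=\psi(\tilde f),\qquad \dot w=\psi(\tilde g). \tag{2}
$$

Both results are proved in App. A. When $j=0$, the variables $u,w$ are absent and all layers receive the same diagonal update, so **A3 also holds along the trajectory**. Compatibility therefore does not imply that modes evolve independently. If $g=0$ and $f>0$, then $\dot c=\phi(\tau Y)-\tau\phi(Y)$. This is zero for GD and strictly negative for instantaneous Adam.

## 5 Optimizer Specific Results

All proofs are in App. B–F.

**Theorem 1 (Infinite birth times).** Consider $\mathcal I(k,j)$ with $k$ odd and $L\ge3$. Fix $\mu>\nu>b>0$ and $\bar\epsilon>0$. There is $\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$ and $0<\epsilon\le\bar\epsilon$,

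$$
\sigma_2<b\ \text{ at all times},\qquad W\longrightarrow Q_L\Lambda(\mu,0)Q_0^\top
$$

under each of the following:

1. instantaneous Adam;
2. every SignGD trajectory;
3. Adam with any $\beta_1,\beta_2\in[0,1)$ and any $\eta\le\eta_0$, where $\eta_0>0$ depends on the instance and on $\epsilon,\beta_1,\beta_2$.

**Interpretation of Theorem 1.** Taking $(k,j)=(1,L-1)$ covers every depth $L\ge3$. At odd depth, $(k,j)=(L,0)$ gives the initialization $W_\ell(0)=\alpha I$ and a positive definite target as close to $I$ as we wish.

The limiting loss is $\mathcal L_*=(d-r)\nu^2/2$. With $r=\sqrt d$ and $\mu\le2\nu$, training removes at most a $4/\sqrt d$ fraction of the initial loss. The table compares this outcome with the laws of Sabanayagam and Lucey (2026), for the same spectrum and seed.

| Optimizer | Bases | Birth time of weak modes | Final rank |
|---|---|---|---|
| GD, ideal Muon, Shampoo, K-FAC | any | finite | $d$ |
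| SignGD, instantaneous Adam | coordinate | given by (1) | $d$ |
| SignGD, instantaneous Adam, Adam | those of $\mathcal I(k,j)$ | $\infty$ | $\sqrt d$ |

Their laws are correct in the coordinate basis, where they are asserted. Theorem 1 shows that A1–A3 alone cannot give any finite replacement for (1).

> *Coordinate normalization can permanently remove almost every supported mode. Decreasing the stabilizer does not restore them.*

The exact algebraic structure is a tool for the proof, and the failure survives perturbation.

**Theorem 2 (Robustness).** Fix $\alpha$ and $\epsilon$ as in Theorem 1.

(a) Let $L\ge3$ be odd and consider $\mathcal I(L-2,2)$. Let $M$ be any symmetric matrix sufficiently near $\Lambda(\mu,\nu)$, and $O$ any orthogonal matrix sufficiently near $F$. Initialize

$$
W_1=\alpha O,\qquad W_2=\dots=W_{L-1}=\alpha I,\qquad W_L=\alpha O^\top .
$$

Under instantaneous Adam, and under Adam with sufficiently small $\eta$, the product $W$ converges to the best rank-$r$ approximation of $M$.

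(b) Perturb the target and the initial layers of $\mathcal I(3,0)$ arbitrarily, each by at most $\delta$. There is $\gamma>0$ such that, for all small $\delta$, instantaneous Adam satisfies $x^\top W(t)x<b$ for every unit $x\in\ker P$ and all $t\le\delta^{-\gamma}$.

Every problem in (a) satisfies A1 and A2: take an eigenbasis $V$ of $M$ at the two ends and $OV$ in between. GD therefore solves all of them.

> *At odd depth, Adam fails on an open set of positive definite targets and hidden bases. At depth three, the delay is polynomially long even when every symmetry is slightly broken.*

At even depth, Theorem 1 uses flat layers and gives up A3. One can retain A3, and include $L=2$, by choosing the initial scale.

**Proposition 2 (Even depth under all three assumptions).** Let $L\ge2$ be even, $\epsilon>0$ and $r\mu^2<(d-r)\nu^2$. For some $\alpha\in(0,\nu^{1/L})$, instantaneous Adam on $\mathcal I(L,0)$ has $\mathcal L(t)\ge\mathcal L_*$ for all $t$.

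Changing the nonlinearity cannot eliminate the problem.

**Theorem 3 (Characterization of GD).** Fix $L\ge3$. A regular entrywise rule satisfies $W\to M$ on every problem obeying A1 and A2 if and only if $\phi$ is linear. For every nonlinear regular $\phi$, there is such a problem with $d=4$ and a target of condition number one on which $W$ converges to a matrix of rank three.

## 6 A Worked Example

Take $d=L=3$, the target $M=I-\frac{\delta}{3}J$ with $0<\delta<1$, and $W_\ell(0)=\alpha I$ with $\alpha$ small. The negative gradient is initially a multiple of $M-\alpha^3I$, which is positive definite. Its entrywise sign is $2I-J$, which has eigenvalues $2,2,-1$. Until the third mode reaches zero, SignGD follows

$$
W_\ell(t)=\alpha I+t(2I-J),\qquad a=\alpha+2t,\qquad c=\alpha-t.
$$

That mode has target $1-\delta$, yet it crosses zero at time $\alpha$. By Theorem 1, $W\to I-J/3$. If instead $\delta=0$, then $W\to I$.

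## 7 Conclusion

The coordinate basis is essential to the phase laws of SignGD and Adam. Outside it, balance and alignment permit an infinite birth time for a $1-d^{-1/2}$ fraction of the modes, and no nonlinear regular entrywise rule learns every aligned problem.

Our permanent failures use a symmetry between layers, as the aligned phase laws do. We make no claim about independently initialized layers, about finite-step SignGD, or about Adam with a step size that is large relative to $\epsilon$. We also do not know whether the final rank $\sqrt d$ can be lowered to a constant.

## A Coupled Mode Dynamics

**Proof of Lemma 1.** For $d=3$, take an eigenbasis of $P=I-J/3$, so that $(\tau,\rho)=(2,1)$. For $d=4$, take

$$
F=\tfrac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2},\qquad D=\operatorname{diag}(0,1,1,1).
$$

Then $P=I-J/4$ and $(\tau,\rho)=(3,1)$.

Now let $q=2^m$, and index coordinates by $\mathbb F_q^2$. With $\operatorname{Tr}$ the trace to $\mathbb F_2$, put

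$$
F_{(x,y),(x',y')}=q^{-1}(-1)^{\operatorname{Tr}(xx'+yy')}.
$$

This matrix is symmetric and orthogonal. Let $D$ select the $q$ points $(z,z^3)$. The entries of $P$ are $q^{-2}T(x+x',y+y')$, where

$$
T(x,y)=\sum_z(-1)^{\operatorname{Tr}(xz+yz^3)}.
$$

We recall Gold's calculation. We have $T(0,0)=q$, and $T(x,0)=0$ for $x\ne0$. For $y\ne0$, invariance of the trace under squaring gives

$$
T(x,y)^2=\sum_h(-1)^{\operatorname{Tr}(xh+yh^3)}\sum_z(-1)^{\operatorname{Tr}((yh+y^2h^4)z^2)}.
$$

The inner sum is $q$ if $h=0$ or $h^3=1/y$, and is zero otherwise. Cubing is bijective because $m$ is odd. Hence $T(x,y)^2\in\{0,2q\}$, and Definition 1 holds with $\tau=\sqrt{q/2}$ and $N=q\tau$. ∎

**Proof of Proposition 1.** At a point of the stated form, the chain rule gives, in each identity layer,

$$
-H_\ell=fP+g(I-P)=XI+YS.
$$

Since $\phi$ is odd, $\phi(XI+YS)=\phi(X)I+\phi(Y)S$. The identity $S=\rho P-\tau(I-P)$ gives the equations for $a$ and $c$.

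In a flat layer, $-H_\ell$ equals $F\Lambda(\tilde f,\tilde g)$ or $\Lambda(\tilde f,\tilde g)F$. All entries of $F$ have magnitude $d^{-1/2}$, so applying $\phi$ replaces $(\tilde f,\tilde g)$ by $(\psi(\tilde f),\psi(\tilde g))$. The vector field is therefore tangent to the stated subspace.

Adam applies the same odd function to the gradient history of every entry. The same argument gives invariance by induction. ∎

## B Sign Reversal

In App. B and C, $\phi=\phi_\epsilon$. On $[0,\infty)$, this function is increasing and strictly concave, with $\phi(0)=0$. In particular, it is subadditive there, and

$$
\phi(\lambda x)\le\lambda\phi(x)\quad(\lambda\ge1),\qquad \phi\le\psi\le\sqrt d\,\phi .
$$

The flow exists for all time because $|\phi|\le1$. If $j\ge2$, the hyperplane $w=0$ is invariant, so $w>0$ throughout. Statements about $u,w$ are omitted when $j=0$. Define

$$
\Phi=c\quad(j=0),\qquad \Phi=c+Nw\quad(j\ge2).
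$$

**Lemma 2.** Let $L\ge2$, and suppose that $k$ is odd or $j=0$. Fix $\bar\epsilon>0$ and $0<\theta<\min\{\nu,(\mu-\nu)/2\}$. For all sufficiently small $\alpha$, uniformly in $\epsilon\le\bar\epsilon$, the function $\Phi$ has a first zero $t_0$. On $[0,t_0]$, we have $a,u\ge\alpha$ and $|\sigma_2|\le\sigma_1\le\theta$. For fixed $\alpha$, both $t_0$ and the trajectory up to $t_0$ are bounded independently of $\epsilon$.

**Proof.** Work on the maximal initial interval on which $\Phi>0$ and $\sigma_1<\theta$. Constants in this proof do not depend on $\alpha$ or $\epsilon$. Put

$$
\kappa=\frac{\nu+\theta}{\mu-\theta}<1,\qquad z=\max\{c/a,\ w/u\},
$$

with $z=c/a$ if $j=0$.

*Ordering.* Suppose that $a>0$, $|c|\le a$ and $w\le u$, as holds initially. Then $|\sigma_2|\le\sigma_1$, $0<z\le1$ and $c^{k-1}\ge0$. Consequently,

$$
0\le g\le\kappa zf,\qquad |\tilde g|\le\kappa z\tilde f,\qquad
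\frac{1-\kappa}{N}f\le Y<X\le f. \tag{3}
$$

It follows that $\dot u>|\dot w|$, and

$$
\dot a-\dot c=N\phi(Y)>0,\qquad \dot a+\dot c>(2+\rho-\tau)\phi(Y)\ge0.
$$

The supposed inequalities therefore persist, and $a,u$ increase.

*Comparison of strong amplitudes.* Since $X\ge f/N$, we have $\phi(f)/N\le\dot a\le N\phi(f)$. Also, $\dot u=\psi(fa/u)$. Thus $\dot u\le N\sqrt d\,\dot a$ whenever $u\ge a$, and $\dot u\ge\dot a/N$ whenever $u\le a$. This gives $a/N\le u\le N\sqrt d\,a$, and hence

$$
\dot u\asymp\dot a\asymp\phi(Y),\qquad \sigma_1\asymp a^L,\qquad f,\tilde f,X,Y\asymp a^{L-1}. \tag{4}
$$

The amplitudes are bounded on our interval. For fixed $\alpha$, the inequality $\dot a\ge\phi_{\bar\epsilon}(f)/N$ also bounds its length independently of $\epsilon$.

Choose a constant $a_1>0$ such that $a\le a_1$ implies $\sigma_1<\theta$. It suffices to prove that $\Phi$ vanishes by the time $a=a_1$. Suppose otherwise, and use $a\in[\alpha,a_1]$ as the time variable.

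*Separation of modes.* Because $\phi(x)/x$ decreases for $x>0$,

$$
g\dot a-f\dot c=N\bigl(X\phi(Y)-Y\phi(X)\bigr)\ge0.
$$

By (3), $\dot c\le\kappa z\dot a$. The formula for $\psi$ and (3) also give $\dot w\le\kappa z(1+\tilde f/\epsilon)\dot u$.

Almost everywhere, $\log z$ has the derivative of the logarithm of a ratio attaining the maximum. Its time derivative is therefore at most $(\kappa-1)\dot a/a$ or $(\kappa-1+\tilde f/\epsilon)\dot u/u$. By (4),

$$
\frac{d\log z}{da}\le-\frac{\gamma}{a}+\frac{Ca^{L-2}}{\epsilon},
\qquad\text{so}\qquad
z\le\min\{1,\ e^{C/\epsilon}(\alpha/a)^\gamma\}.
$$

Fix $a_0\in(0,a_1)$. Use the first bound for small $\epsilon$ and the second for the remaining $\epsilon$. As $\alpha\to0$, we obtain $\epsilon z\to0$, uniformly over $a\in[a_0,a_1]$ and $\epsilon\le\bar\epsilon$.

*Negative drift.* Substituting $\phi_\epsilon$ in (2) gives the exact identity

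$$
\dot c=\phi(Y)\,\frac{\epsilon g/Y-(\tau-1)X}{X+\epsilon}.
$$

By (3), $g/Y\le Cz$. Once $\alpha$ is small enough in terms of $a_0$, we therefore have

$$
\dot c\le-\tfrac{\tau-1}{2}\phi(X)\phi(Y)\le-\gamma a^{L-1}\dot a\qquad(a_0\le a\le a_1).
$$

The last step uses (4) and $\phi(X)\ge X/(X+\bar\epsilon)$. Integration gives

$$
c(a)\le a_0-\gamma_1(a^L-a_0^L),
$$

where $\gamma_1>0$ does not depend on $a_0$.

The right side vanishes at a point $a_2$ that tends to zero with $a_0$. If $j=0$, this is already a contradiction for small $a_0$. If $j\ge2$, then $\tilde g<0$ beyond $a_2$, so $w(a_1)\le w(a_2)\le u(a_2)\le Ca_2$. Hence

$$
\Phi(a_1)\le a_0-\gamma_1(a_1^L-a_0^L)+Ca_2<0
$$

for small $a_0$, again a contradiction. ∎

## C Permanent Loss of the Weak Modes

Let $k$ be odd and $L\ge3$. Apply Lemma 2 with $\theta<b$. We use three facts.

**(F1)** If $\sigma_2\le0$, then $\sigma_1\ge s$. Indeed, monotonicity of the loss gives

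$$
\tfrac r2(\mu-\sigma_1)^2+\mathcal L_*\le\mathcal L\le\tfrac r2(\mu-s)^2+\mathcal L_* .
$$

**(F2)** If $a,u>0$, $g\ge0$ and $\sigma_1\ge\mu$, then $\dot\sigma_1\le0$. Here $f\le0$, so $Y\le0$ and $X\le\rho|Y|$. Thus $\dot u\le0$ and $\dot a\le\phi(\rho|Y|)-\rho\phi(|Y|)\le0$.

**(F3)** If $f,g\ge0$, then

$$
\dot c\le N\phi(g),\qquad \dot a\ge\frac{\phi(f)}N-N\phi(g),\qquad |\dot a|,|\dot c|\le N\bigl(\phi(f)+\phi(g)\bigr).
$$

For the first bound, if $Y\ge0$, use $\phi(g+\tau Y)\le\phi(g)+\tau\phi(Y)$. If $Y<0$, use $X,|Y|\le g$ and $1+\tau\le N$. The other bounds follow from $X\ge f/N$, $Y\ge-g$ and $X,|Y|\le\max\{f,g\}$.

Moreover, $af=(\mu-\sigma_1)\sigma_1$ and $cg=(\nu-\sigma_2)\sigma_2$. Therefore

$$
H=0,\quad\sigma_1>0\ge\sigma_2\quad\Longrightarrow\quad(\sigma_1,\sigma_2)=(\mu,0). \tag{5}
$$

**Proof of Theorem 1(1) for $j=0$.** At $t_0$, we have $g=0<Y$, so $\dot c<0$. As long as $c<0$ afterwards, F1 and F2 give $s\le\sigma_1\le\mu$. The loss bounds $a$ and $c$ independently of $\epsilon$. By F3, $\dot c\le C|c|^{L-1}$, where $C$ may depend on $\epsilon$. Thus $c$ stays negative, and for large $t$,

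$$
|c(t)|\ge\gamma t^{-1/(L-2)}. \tag{6}
$$

By LaSalle's principle, every limit point is critical. By (5), $(a,c)\to(\mu^{1/L},0)$. ∎

**Proof of Theorem 1(1) for $j\ge2$.** At $t_0$, we have $c=-Nw<-w$. As long as $c<-w$, we have $g>0$, and F1 and F2 give $a,u>0$ and $s\le\sigma_1\le\mu$. Furthermore,

$$
\dot w=-\psi(g|c|/w)<-\phi(g).
$$

By F3, $\dot\Phi<0$. Hence $c\le-Nw$ for all $t\ge t_0$, and $\int_{t_0}^\infty\phi(g)\,dt\le w(t_0)$.

Since $u$ is nondecreasing, $a\le(\mu/\alpha^j)^{1/k}$. The second bound in F3 then gives $\int_{t_0}^\infty\phi(f)\,dt<\infty$. Also, $\dot u\le C\phi(f)$, because $a/u$ is bounded. Together with F3, these estimates bound the length of the trajectory, independently of $\epsilon$ for fixed $\alpha$.

The trajectory therefore converges to a critical point. Strict decrease of $\Phi$ gives $c<0$ there, and (5) gives $\sigma_1=\mu$ and $w=0$. ∎

In both cases, $\sigma_2\le\theta<b$ throughout. We denote the limit point by $\Theta_*$.

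**Proof of Theorem 1(2).** By the uniform bounds above, any limit trajectory is bounded and has nonincreasing loss. It satisfies $\sigma_2\le\theta$ always, and $\sigma_2\le0$ and $\sigma_1\ge s$ after a finite time.

The inequality $x\phi_\epsilon(x)\ge|x|-\epsilon$ gives, for the flow with stabilizer $\epsilon$,

$$
\int_0^T\|H\|\,dt\le\mathcal L(0)+\epsilon Ld^2T.
$$

Let $\epsilon\to0$ and then $T\to\infty$. The limit trajectory has an integrable gradient norm, so it has a critical limit point. By (5), $\mathcal L\to\mathcal L_*$. Since eventually $\sigma_2\le0$, this forces $(\sigma_1,\sigma_2)\to(\mu,0)$. ∎

## D Adam with Momentum and Finite Steps

Constants may now depend on the instance and on $\epsilon,\beta_1,\beta_2$. On finite time intervals, the small-step limit of Adam is known (Ma et al., 2022). For infinite times we need an error proportional to the current gradient.

**Lemma 3 (Relative error).** Fix a parameter ball $\Omega$ and a bounded set of targets. For sufficiently small $\eta$, if $\Theta_0,\dots,\Theta_n\in\Omega$, then

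$$
\Theta_{n+1}=\Theta_n-\eta\bigl(\phi_\epsilon(H^{(n)})+E_n\bigr),\qquad \|E_n\|\le C\eta\|H^{(n)}\|.
$$

**Proof.** Assume inductively that $\|\Theta_{i+1}-\Theta_i\|\le2\eta\|H^{(i)}\|/\epsilon$ for $i<n$. Since $H$ is Lipschitz on $\Omega$, we have $\|H^{(i+1)}-H^{(i)}\|\le\lambda\|H^{(i)}\|$, with $\lambda=C\eta$. Iterating backwards gives

$$
\|H^{(n-i)}-H^{(n)}\|\le i\lambda(1-\lambda)^{-i}\|H^{(n)}\|.
$$

Choose $\eta$ so that $(1-\lambda)^2\ge(1+\max\{\beta_1,\beta_2\})/2$. The weights defining $\hat m_n$ and $\hat v_n$ sum to one, and are at most $\beta_1^i$ and $\beta_2^i$, respectively. The triangle inequality, used in weighted $\ell_2$ for $\hat v_n$, gives

$$
\|\hat m_n-H^{(n)}\|+\bigl\|\sqrt{\hat v_n}-|H^{(n)}|\bigr\|\le C\lambda\|H^{(n)}\|.
$$

The left side bounds $\epsilon\|E_n\|$. Since $\|\phi_\epsilon(H)\|\le\|H\|/\epsilon$, the induction closes for small $\eta$. ∎

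By Grönwall's inequality, Adam tracks the instantaneous flow on every fixed time interval as $\eta\to0$, locally uniformly in the target and initialization. Taylor's formula also gives, within $\Omega$,

$$
\mathcal L(\Theta_n)-\mathcal L(\Theta_{n+1})\ge\gamma\eta\|H^{(n)}\|^2,\qquad
\|\Theta_{n+1}-\Theta_n\|\le C\eta\|H^{(n)}\|. \tag{7}
$$

On bounded sets, every regular flow satisfies the continuous form of (7), namely $-\dot{\mathcal L}\ge\gamma\|H\|^2$ and $\|\dot\Theta\|\le C\|H\|$.

The next lemma is the standard Łojasiewicz length argument (see Absil et al., 2005).

**Lemma 4 (Capture).** Let $\mathcal B$ be a closed ball about $\Theta_*$. Suppose that, from some time on and while it remains in $\mathcal B$, a trajectory satisfies (7) or its continuous form, and

$$
0\le\mathcal L-\ell_*\le C\|H\|^p \tag{8}
$$

for constants $\ell_*$ and $p>1$. If its distance to $\Theta_*$ and the gap $\mathcal L-\ell_*$ are small enough at that time, and $\eta$ is small enough, then it stays in $\mathcal B$ and converges to a critical point. The required smallness depends only on $C,\gamma,p$ and the radius.

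**Proof.** Write $\Delta=\mathcal L-\ell_*$. For consecutive iterates in $\mathcal B$, concavity, (7) and (8) give

$$
\Delta_n^{1-1/p}-\Delta_{n+1}^{1-1/p}\ge\gamma\|\Theta_{n+1}-\Theta_n\|.
$$

If $\Delta_n=0$, then (7) and (8) force the step to vanish, so the inequality still holds. Summing keeps the iterates within half the radius, and the next step is too short to exit. The total length is thus finite, and the limit is critical by (7). For a flow, differentiate $\Delta^{1-1/p}$ instead. ∎

The Łojasiewicz gradient inequality states that, near a critical point $\Theta_*$ of a real analytic $\mathcal L$, one has $|\mathcal L-\mathcal L(\Theta_*)|\le C\|H\|^p$ for some $p\in(1,2]$. With $\ell_*=\mathcal L(\Theta_*)$, only the lower bound in (8) needs checking.

**Proof of Theorem 1(3).** Choose $\Omega$ to contain a unit neighborhood of the instantaneous trajectory. We choose a small $\mathcal B$, then a large time $T$, and then a small $\eta$. By tracking up to $T$, Lemma 4 and (5), it suffices to show that $\sigma_2\le0$ from time $T$ onward while the iterates remain in $\mathcal B$.

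*Case $j\ge2$.* On a small $\mathcal B$, we have $c<0$, so it suffices to keep $w$ positive. Within $\Omega$, $|\tilde g|\le C|w|$, and therefore

$$
|w_{n+1}-w_n|\le C\eta\sum_{i=0}^n\beta_1^i|w_{n-i}|.
$$

Fix $\beta\in(\beta_1,1)$. If $w_{i+1}\ge\beta w_i>0$ for all $i<n$, the sum is at most $w_n/(1-\beta_1/\beta)$. For small $\eta$, this gives $w_{n+1}\ge\beta w_n$ and proves positivity by induction.

*Case $j=0$.* Put $e=\mu^{1/L}-a$ and $h=\eta/\epsilon$. On a sufficiently small ball,

$$
f=\lambda(a)e,\qquad 0<\lambda_0\le\lambda(a)\le C,\qquad 0\le g\le\lambda_0|c|/3.
$$

Since $\epsilon\phi_\epsilon(x)=x+O(x^2)$, Lemma 3 gives, after shrinking the ball and $\eta$,

$$
e_{n+1}=e_n-h(f_n+\xi_n),\quad c_{n+1}=c_n+h(g_n+\xi'_n),\quad
|\xi_n|,|\xi'_n|\le\tfrac14(|f_n|+g_n). \tag{9}
$$

The flow satisfies the corresponding differential relations.

Let $V=c+|e|$. The flow has $V<0$ at arbitrarily large times. Otherwise, eventually $|c|\le e$, so $g\le f/3$ and $\epsilon\dot e\le-\frac23\lambda_0e$. Then $|c|$ would decay exponentially, contradicting (6).

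Choose $T$ with $V(T)<0$. For small $\eta$, the corresponding iterate also has $V<0$, and $h\lambda(a)\le1$ on the ball. Whenever $V_n<0$, we have $c_n<0$, and (9) yields

$$
V_{n+1}\le V_n+h\bigl(\tfrac32g_n-\tfrac12|f_n|\bigr)\le(1-h\lambda_0/2)V_n<0.
$$

Thus $c_n$ remains negative. ∎

## E Robustness

**Proof of Theorem 2(a).** If $M$ is symmetric and $W_{L+1-\ell}=W_\ell^\top$ for all $\ell$, then $H_{L+1-\ell}=H_\ell^\top$. Both optimizers therefore preserve this subspace. On it,

$$
W=U^\top KU,\qquad H_1=KUG,\qquad\text{where } U=W_1,\quad K=W_{L-1}\cdots W_2=K^\top .
$$

At the limit $\Theta_*$ of the unperturbed flow,

$$
U=uFD,\qquad K=a^kP+c^k(I-P),\qquad UU^\top K=\mu P,
$$

with $a,u>0>c$. Nearby, $K$ is invertible with exactly $r$ positive eigenvalues. Hence $W$ has at most $r$ positive eigenvalues.

Let $\Pi$ project onto the top $r$ eigenvectors of $M$, and put $\Pi'=I-\Pi$ and $\ell_*=\frac12\|M\Pi'\|^2$. For ordered eigenvalues, the Hoffman–Wielandt inequality states that $\|W-M\|^2\ge\sum_i(\lambda_i(W)-\lambda_i(M))^2$. It gives $\mathcal L\ge\ell_*$.

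Set $U_1=U\Pi$, $U_2=U\Pi'$ and $G_1=\Pi G\Pi$. Expanding by blocks,

$$
\begin{aligned}
\mathcal L-\ell_*&=\tfrac12\|G_1\|^2+\|U_1^\top KU_2\|^2-\langle M,U_2^\top KU_2\rangle+\tfrac12\|U_2^\top KU_2\|^2\\
&\le C\bigl(\|G_1\|^2+\|U_2\|^2\bigr).
\end{aligned}
$$

Moreover,

$$
UG\Pi'=UU^\top KU_2-U_2M,\qquad UG\Pi=U_1G_1+U_2U_2^\top KU_1 .
$$

As $(\Theta,M)\to(\Theta_*,\Lambda(\mu,\nu))$, the first expression differs from $(\mu P-\nu I)U_2$ by $o(1)\|U_2\|$. The matrix $\mu P-\nu I$ is invertible. In the second expression, $\|U_1G_1\|\ge\gamma\|G_1\|$, and the remaining term is $O(\|U_2\|^2)$. Consequently,

$$
\|H_1\|\ge\gamma\bigl(\|G_1\|+\|U_2\|\bigr).
$$

Thus (8) holds with $p=2$ on a fixed ball, uniformly over nearby $M$. Continuous dependence and finite-time tracking bring every sufficiently close trajectory within the scope of Lemma 4. At its limit, $G_1=0$ and $U_2=0$, so $W=M\Pi$. ∎

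**Proof of Theorem 2(b).** At $\Theta_*$, every layer equals $a_*P$ with $a_*^3=\mu$, and $G=-\nu(I-P)$. For a direction $(E_1,E_2,E_3)$, put

$$
p_1=\|PE_1(I-P)\|,\qquad p_3=\|(I-P)E_3P\|.
$$

The first variation of $W$ is $a_*^2(E_3P+PE_2P+PE_1)$. In the second variation, only $2a_*E_3PE_1$ has a nonzero pairing with $G$. The Hessian in this direction is therefore at least

$$
a_*^4(p_1^2+p_3^2)-2\nu a_*p_1p_3\ge0.
$$

Hence the vector field $-\phi_\epsilon(H)$ has a symmetric negative semidefinite Jacobian at $\Theta_*$. Its Jacobian is locally Lipschitz, because $\phi_\epsilon'$ is Lipschitz.

Along the unperturbed flow, the continuous form of (9) gives, for large $t$,

$$
\epsilon\frac{d}{dt}(e+|c|)\le-\tfrac12(f+g)\le-\gamma(e+|c|)^2.
$$

Thus $\|\Theta(t)-\Theta_*\|\le C/(1+t)$. The distance $R$ between the perturbed and unperturbed trajectories satisfies $R(0)\le C\delta$ and, while $R\le1$,

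$$
\dot R\le C\bigl((1+t)^{-1}+R\bigr)R+C\delta .
$$

Fix a small $\gamma_0>0$. As long as $R\le\gamma_0/(1+t)$, Grönwall's inequality gives $R\le C\delta(1+t)^C$. For small $\delta$, the former bound therefore persists until time $\delta^{-\gamma}$. If $\gamma_0$ is small enough, the two products differ by less than $b-\theta$ throughout that interval. Since $\sigma_2\le\theta$, the claim follows. ∎

## F Even Depth and General Entrywise Rules

**Proof of Proposition 2.** Let $\Omega_\pm$ be the set of $\alpha\in(0,\nu^{1/L}]$ for which, at some time, $\mathcal L<\mathcal L_*$ and $\pm c>0$. These sets are relatively open. They are disjoint because the loss is nonincreasing and is at least $\mathcal L_*$ on $c=0$. Also, $\nu^{1/L}\in\Omega_+$.

We claim that small $\alpha$ do not belong to $\Omega_+$. By Lemma 2, $c(t_0)=0$, so $\mathcal L\ge\mathcal L_*$ up to $t_0$. Since $\dot c(t_0)<0$, the trajectory then enters the box

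$$
0<a<\mu^{1/L},\qquad-\nu^{1/L}<c<0 .
$$

Here $f>0>g$, so $Y>0$ and $-\rho Y<X<\tau Y$. By (2), $\dot a\ge0\ge\dot c$. The trajectory either stays in the box or exits through $a=\mu^{1/L}$ or $c=-\nu^{1/L}$. At either exit, $c<0$ and $\mathcal L<\mathcal L_*$. This proves the claim.

By connectedness, some $\alpha$ lies in neither set. For that $\alpha$, the loss never falls below $\mathcal L_*$. ∎

**Proof of Theorem 3.** A linear rule is GD up to a rescaling of time. Each aligned amplitude then solves $\dot a=(\mu_i-a^L)a^{L-1}$ from a positive value, and converges to $\mu_i^{1/L}$.

Now let $\phi$ be nonlinear. Use the flat $4\times4$ basis, with $k=1$ and $j=L-1$. Define

$$
\chi(x)=\phi(3x/4)-3\phi(x/4),\qquad
\Gamma(x)=\phi(3x/4)+\phi(x/4)+2j\phi(x/2).
$$

If $\chi$ vanished identically, then $\phi(x)=3^n\phi(x/3^n)\to\phi'(0)x$, and $\phi$ would be linear. By regularity, $\chi/\Gamma$ extends continuously to zero. We can therefore choose $x_1>0$ with

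$$
\int_0^{x_1}\frac{\chi(x)}{\Gamma(x)}\,dx\ne0.
$$

*A reference trajectory.* Start from $a=u=\alpha$ and $c=w=0$, with $\mu=\alpha^L+x_1\alpha^{-j}$. Then $w=g=0$ for all time, whatever the weak target. Equations (2) become

$$
\dot a=\phi(3f/4)+\phi(f/4),\qquad \dot u=2\phi\bigl(fa/(2u)\bigr),\qquad \dot c=\chi(f).
$$

We have $f(0)=x_1$, and $f$ stays positive because its zeros are equilibria. Hence $a,u$ increase while $au^j<\mu$. As $\alpha\to\infty$, it follows that $a/\alpha$ and $u/\alpha$ tend to one uniformly in time, and that $f\le2x_1$. By regularity,

$$
\dot f=-u^{2j}\dot a-j\bigl(au^{2j-1}-f/u\bigr)\dot u=-(1+o(1))\,\alpha^{2j}\Gamma(f),
$$

again uniformly in time. For large $\alpha$, $f$ therefore decreases exponentially to zero, and the trajectory converges to a critical point $\Theta_*$. Changing variables from $t$ to $f$ gives

$$
\alpha^{2j}c(\infty)\longrightarrow\int_0^{x_1}\frac{\chi(x)}{\Gamma(x)}\,dx .
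$$

Fix $\alpha$ large enough that $c(\infty)\ne0$.

*A problem with positive seeds.* Let $\zeta=-\operatorname{sign}c(\infty)$, and take the weak target to be $\nu=\zeta\mu$. Start from

$$
a=u=\alpha,\qquad c=\zeta\delta,\qquad w=\delta,
$$

with $\delta>0$ small. Multiplying the weak column of $Q_2,\dots,Q_L$ by $\zeta$ shows that A1 and A2 hold. All target singular values equal $\mu$.

By continuous dependence, this trajectory comes as close to $\Theta_*$ as we wish. It always has $w>0$, and $\zeta c<0$ near $\Theta_*$. There $\zeta\sigma_2<0$, so $\mathcal L\ge\mu^2/2=\mathcal L(\Theta_*)$. Lemma 4 and the Łojasiewicz inequality give convergence to a point with loss $\mu^2/2$ and $\zeta\sigma_2\le0$. At that point, $\sigma_1=\mu$ and $\sigma_2=0$, so $W$ has rank three. ∎
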